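\documentclass[DIV=14,letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{pro}{\hspace{6mm}Proposition}[section]
\newtheorem{lem}{\hspace{6mm}Lemma}[section]

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\title{A sharp mesh grading threshold for GMRES with inexact block preconditioning for weak Galerkin approximation of planar Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.}
This work determines how far quasi-uniformity can be relaxed at a reentrant corner in Huang and Wang's analysis of GMRES for the lowest-order weak Galerkin approximation of Stokes flow. GMRES is used with the Euclidean inner product and a block triangular preconditioner built from the exact velocity block and the pressure mass matrix. The domain is a polygon, and the meshes are shape regular with element size $hr^{\gamma}$, $0<\gamma\le1$, at distance $r\ge\rho$ from a corner of angle $\omega>\pi$.
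For the consistent singular system, a mesh-independent linear convergence bound is shown to hold if and only if $\gamma<\alpha$, where $\alpha$ is the leading Stokes exponent of the corner. For $\gamma<\pi/\omega$ the worst-case asymptotic convergence factor is found exactly, in terms of the limit of the eigenvalues and an explicit region of the complex plane. Below the threshold its distance from one is of order $\alpha-\gamma$. Above the threshold the worst-case residual stagnates for a number of steps of exact order $\log(1/\rho)$, and GMRES with a fixed restart length needs at least a positive power of $1/\rho$ cycles. If $\alpha<\gamma<\pi/\omega$, a plateau also occurs for fixed body forces.
With the pressure pinned away from the corner, there are geometric meshes with $N$ elements on which GMRES needs order $N$ steps in the worst case, while MINRES with the block diagonal preconditioner needs a bounded number.

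\section{Introduction}
\label{SEC:intro}

We study the linear systems that arise from the Stokes problem
\begin{equation}
\begin{cases}
 -\mu \Delta \V{u} + \nabla p = \V{f}, & \text{in } \Omega,\\
 \nabla\cdot\V{u} = 0, & \text{in } \Omega,\\
 \V{u} = \V{0}, & \text{on } \partial\Omega,
\end{cases}
\label{stokes}
\end{equation}
with viscosity $\mu>0$, velocity $\V u$, pressure $p$, and body force $\V f$. The domain $\Omega\subset\mathbb{R}^2$ is a bounded Lipschitz polygon with a reentrant corner of angle $\omega\in(\pi,2\pi)$ at the origin. At distance $r$ from this corner the velocity generally behaves like $r^\alpha$, where $\alpha\in(1/2,\pi/\omega)$ is the smallest positive root of
\begin{equation}
 \sin(\alpha\omega)=\alpha|\sin\omega| .
 \label{alpha}
\end{equation}
It is therefore customary to use elements of size about $hr^\gamma$, down to an inner radius $\rho$. The exponent $\gamma=0$ gives quasi-uniform meshes and $\gamma=1$ gives geometric meshes.

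Huang and Wang \cite{HW1} discretized (\ref{stokes}) by the lowest-order weak Galerkin (WG) method, pinned the pressure in one element with a weight $d_{11}$, and replaced the Schur complement by the pressure mass matrix $M$ in block diagonal and triangular preconditioners. In two dimensions and for small $\mu d_{11}$, their bound for the generalized minimal residual method (GMRES) has the form
\begin{equation}
 \frac{|\V r_k|}{|\V r_0|}\lesssim \frac{C}{\mu d_{11}}\left(\frac{\sqrt2-\beta}{\sqrt2+\beta}\right)^{k},
 \label{HW}
\end{equation}
where $|\cdot|$ is the Euclidean norm and $\beta$ is the inf-sup constant. Their bounds suggest that GMRES takes about half as many steps as the minimal residual method (MINRES). They later obtained parameter-independent bounds for the consistent singular system \cite{HW2} and studied general rank-one regularizations \cite{HW3}. All three works assume quasi-uniform meshes. The bounds for the eigenvalues and for the off-diagonal block survive mesh grading (see Lemma~\ref{lem:basic}). The assumption matters only in passing from the eigenvalues of the preconditioned Schur complement to the Euclidean norms of its polynomials, which can cost the square root of the condition number of $M$.

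The role of the inner product in GMRES is well recognized; see \cite{HS} for a recent account. Mesh-independent bounds for saddle point systems are usually proved in problem-dependent inner products \cite{KS,LW}. Transferring such bounds to the Euclidean norm allows a delay logarithmic in the norm equivalence constant; see \cite{CZ,SS} for Schwarz methods. Algebraic constructions show that any convergence curve is compatible with given eigenvalues \cite{GPS}, and that the Euclidean and weighted curves can be prescribed simultaneously \cite{MS}. For boundary integral equations at corners, Bremer \cite{Bremer} removes the ill-conditioning by an $L^2$ scaling of the unknowns. These results do not say whether the delay occurs for a given Stokes discretization, or for which meshes.

In this work we answer this question for meshes graded toward the corner. In exact arithmetic, for small $h$ and for the consistent singular system, the results are as follows.
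\begin{itemize}
\item A bound $|\V r_k|\le C\vartheta^k|\V r_0|$ with mesh-independent $C$ and $\vartheta<1$ holds if and only if $\gamma<\alpha$.
\item Let $0<\gamma<\pi/\omega$, and take a mesh sequence along which the spectra of the Schur complements converge. The best asymptotic factor is that of the union of the limiting spectrum and an explicit region $\Sigma_\gamma\subset\mathbb C$. For $\gamma<\alpha$ its distance from one is of exact order $\alpha-\gamma$ (Propositions~\ref{pro:upper} and~\ref{pro:factor}).
\item If $\gamma>\alpha$, halving the residual takes a number of steps of exact order $\log(1/\rho)$ in the worst case. With a fixed restart length it takes at least $c\rho^{-\nu}$ cycles, for every $0<\nu<\min\{\gamma,\pi/\omega\}-\alpha$ (Proposition~\ref{pro:stag}).
\item If $\alpha<\gamma<\pi/\omega$, left preconditioned GMRES with zero initial guess has a plateau at least this long for every fixed force that vanishes near the corner and excites the leading singularity (Proposition~\ref{pro:force}).
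\end{itemize}
The convergence and stagnation estimates have versions for a pressure pinned away from the corner, with the factor $1/(\mu d_{11})$ of (\ref{HW}). On geometric meshes they reverse the comparison between GMRES and MINRES by a factor proportional to the number of elements.

The region $\Sigma_\gamma$ grows out of the interval of essential spectrum that the corner contributes to the continuous Schur complement, as determined by Costabel, Crouzeix, Dauge, and Lafranche \cite{CCDL}. It reaches the origin when $\gamma=\alpha$. It plays the role that the interior of the symbol curve plays for the pseudospectra of Toeplitz matrices \cite{RT}, with $\log r$ in place of the matrix index. Our local estimates adapt the compactness method of Avellaneda and Lin \cite{AL} and the three-annulus argument of Simon \cite{Simon}.

Section~\ref{SEC:formulation} describes the discretization and the corner singularities, and Section~\ref{SEC:weighted} proves weighted estimates for the Schur complement. The convergence factor is determined in Section~\ref{SEC:convergence} and stagnation is studied in Section~\ref{SEC:stagnation}. Section~\ref{SEC:examples} gives examples and Section~\ref{SEC:conclusions} concludes. Appendix~\ref{appendix} contains two lemmas on polynomial iterations for general matrices.

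\section{Weak Galerkin discretization on graded meshes and corner singularities}
\label{SEC:formulation}

Let $\Omega_R=\{\V x\in\Omega:|\V x|<R\}$. To simplify the notation we assume that $\Omega_1$ is the sector $\{0<r<1,\ 0<\varphi<\omega\}$. The norms of $L^2(\Omega)$ and $L^2(G)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_G$. The $L^2$ product $(\cdot,\cdot)$ is extended bilinearly to complex functions, and $\beta\in(0,1]$ is the inf-sup constant of $\Omega$.

Fix $\gamma\in(0,1]$ and $\kappa\ge1$. We consider shape-regular conforming triangulations of $\Omega$ whose $N$ elements $K$, with barycenters $\V x_K$, satisfy
\begin{equation}
 \kappa^{-1}h\,w_K^{\gamma}\le \diam K\le\kappa\,h\,w_K^{\gamma},\qquad w_K=|\V x_K|+\rho .
 \label{mesh}
\end{equation}
Here $\rho=h^{1/(1-\gamma)}$ if $\gamma<1$, and $\rho\in(0,h]$ is arbitrary if $\gamma=1$. Throughout, $h\le h_0$ is small. The positive constants $c$, $C$, and $h_0$ may depend on $\Omega$, $\kappa$, $\gamma$, the shape regularity, and the quantities fixed in a statement. They do not depend on $h$, $\rho$, $\mu$, $d_{11}$, or iteration numbers. We write $\asymp$ for two-sided bounds with such constants.

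The piecewise constant function $w$ with values $w_K$ satisfies $w\asymp|\V x|+\rho$. Moreover, for every $\eta\in(0,1]$ there is an $L\ge1$ such that, for small $h$,
\begin{equation}
 \diam K\le\eta R\qquad\text{whenever $R\ge L\rho$ and $K$ meets $\Omega_R$.}
 \label{resolve}
\end{equation}
Indeed, if $K$ meets $\Omega_R$ with $R\ge\rho$ and $\diam K>\eta R$, then $w_K\le3\diam K/\eta$. By (\ref{mesh}), this forces $\diam K\le C_\eta\rho$ when $\gamma<1$, and $h\ge\eta/(3\kappa)$ when $\gamma=1$.

In the WG method of \cite{HW1}, the pressure belongs to the space $W_h$ of piecewise constants. A velocity $\V v=\{\V v^\circ,\V v^\partial\}$ has one constant value on each element and each edge, with $\V v^\partial=\V 0$ on $\partial\Omega$. We identify these functions with their vectors of values. The weak gradient of a component $v$ belongs to the Raviart--Thomas space $RT_0(K)$ and is defined by
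\[
 (\nabla_w v,\V y)_K=(v^\partial,\V y\cdot\V n)_{\partial K}-(v^\circ,\nabla\cdot\V y)_K,\qquad\forall\,\V y\in RT_0(K).
\]
Let $\V\Lambda_h\V v$ be the Raviart--Thomas field with the normal fluxes of $\V v^\partial$, and define
\[
 \V v^TA\V u=(\nabla_w\V u,\nabla_w\V v),\quad (B\V v)_K=\int_{\partial K}\V v^\partial\cdot\V n,\quad
 \V v^T\V b_1=(\V f,\V\Lambda_h\V v),\quad M=\mathrm{diag}(|K|).
\]
With $D=\mathrm{diag}(d_{11},0,\dots,0)$, the rescaled system and its preconditioner are
\begin{equation}
 \mathcal A\begin{bmatrix}\mu\V u_h\\ p_h\end{bmatrix}=\begin{bmatrix}\V b_1\\0\end{bmatrix},\qquad
 \mathcal A=\begin{bmatrix}A&-B^T\\-B&-\mu D\end{bmatrix},\qquad
 \mathcal P_t=\begin{bmatrix}A&0\\-B&-M\end{bmatrix}.
 \label{system}
\end{equation}
Put $S_h=M^{-1}BA^{-1}B^T$, $\tau=\mu d_{11}/|K_1|$, and $T=S_h+\tau\V 1_{K_1}$, where $\V 1_G$ is the indicator function of $G$. The operators $S_h$ and $T$ are self-adjoint in $L^2$. The left and right preconditioned matrices are
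\begin{equation}
 \mathcal P_t^{-1}\mathcal A=\begin{bmatrix}I&-A^{-1}B^T\\0&T\end{bmatrix},\qquad
 \mathcal A\mathcal P_t^{-T}=\begin{bmatrix}I&0\\-BA^{-1}&MTM^{-1}\end{bmatrix}.
 \label{precond}
\end{equation}
We treat two cases.
\begin{itemize}
\item In the \emph{singular case}, $d_{11}=0$. We let $H$ be the space of mean-zero functions in $W_h$ and set $\lambda_*=1$.
\item In the \emph{pinned case}, $0<\tau\le1$ and $\dist(K_1,\V 0)\ge1/\kappa$. We set $H=W_h$ and $\lambda_*=\mu d_{11}$.
\end{itemize}
A residual is \emph{admissible} if its pressure part lies in $H$ for left preconditioning, or in $MH$ for right preconditioning. These are exactly the residuals of consistent systems. We denote by $\cE_k$ the maximum of $|\V r_k|/|\V r_0|$ over admissible $\V r_0\ne\V 0$, where $\V r_k$ is the $k$-th residual of Euclidean GMRES. Unless stated otherwise, the results hold for both matrices in (\ref{precond}).

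Euclidean norms are weighted $L^2$ norms. With $\|v\|_s=\|w^{-s}v\|$, (\ref{mesh}) gives
\begin{equation}
 h|v|\asymp\|v\|_{\gamma},\qquad h^{-1}|Mv|\asymp\|v\|_{-\gamma},\qquad v\in W_h .
 \label{euclid}
\end{equation}

We will use the relation between the WG and Crouzeix--Raviart (CR) elements. Let $\nabla_h\V v$ be the elementwise gradient of the CR function with midpoint values $\V v^\partial$, and let $\bar{\V v}_K$ be the average of the three edge values on $K$. The formulas for the weak gradients of the basis functions \cite[Section~2]{HW1} give
\[
 \nabla_w\V v=\nabla_h\V v+\frac{2|K|}{\|\V x-\V x_K\|_K^2}(\bar{\V v}_K-\V v^\circ_K)\otimes(\V x-\V x_K)\quad\text{on }K .
\]
The two terms are orthogonal, so
\begin{equation}
 \V v^TA\V v=\|\nabla_h\V v\|^2+\sum_Kc_K|\bar{\V v}_K-\V v_K^\circ|^2,\quad c_K\asymp1,\qquad M^{-1}B\V v=\nabla_h\cdot\V v .
 \label{CR}
\end{equation}
Since $B$ and $\V b_1$ involve only edge values, $A^{-1}(\V b_1+B^Tp)$ is the solution of the corresponding CR problem, with $\V v_K^\circ=\bar{\V v}_K$. From now on we regard such vectors as CR functions.

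Let $\Pi$ be the $L^2$ projection onto piecewise constants and let $I_h$ be the CR interpolation by edge means. Nodal averaging followed by an edge bubble correction gives an operator $J$ from the CR space into $H_0^1(\Omega)^2$ that preserves edge means; see, e.g., \cite{CGS}. These operators satisfy
\begin{equation}
 \nabla_hI_h\V v=\Pi\nabla\V v,\qquad \Pi\nabla J\V v_h=\nabla_h\V v_h,\qquad \|\nabla J\V v_h\|_K\le C\|\nabla_h\V v_h\|_{\widehat K},
 \label{IJ}
\end{equation}
where $\widehat K$ is the union of the elements touching $K$. Finally, let $\sigma_h$ be the spectrum of $S_h$ on mean-zero functions, and let
\[
 g_h=-\nabla_h\cdot A^{-1}\V b_1
\]
be the right-hand side of the pressure equation. It has mean zero.

\begin{lem}
\label{lem:basic}
(i) There holds $\sigma_h\subset[\beta^2,2]$. In the pinned case, the eigenvalues $\lambda_1\le\dots\le\lambda_N$ of $T$ satisfy $\lambda_1\ge c\lambda_*$, $\lambda_N\in[\beta^2,3]$, and $\lambda_2,\dots,\lambda_{N-1}\in[\beta^2,2]$.

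(ii) There hold $\lambda_{\min}(A)\ge ch^2$ and $|A^{-1}B^T|^2\le2\lambda_{\max}(M)/\lambda_{\min}(A)\le C$.

(iii) Let $\V u\in H_0^1(\Omega)^2$ and $p\in L^2(\Omega)$ be fixed, with $-\Delta\V u+\nabla p=\V f\in L^2(\Omega)^2$. As $h\to0$,
\[
 \|\nabla_h(I_h\V u-A^{-1}(\V b_1+B^T\Pi p))\|\to0,\qquad \|S_h\Pi p-g_h-\Pi\nabla\cdot\V u\|\to0 .
\]
\end{lem}

\begin{proof}
(i) The upper bound follows from $|\nabla_h\cdot\V v|^2\le2|\nabla_h\V v|^2$. The lower bound holds because $I_h$ preserves $(p,\nabla\cdot\V v)$ for $p\in W_h$ and does not increase the energy. Since $T-S_h$ is positive semi-definite with rank one and norm $\tau\le1$, interlacing gives the claims for $\lambda_2,\dots,\lambda_N$. Write $p=m+p_0$ with $m$ constant and $p_0$ of mean zero. Then $m^2|K_1|\le2\|p\|_{K_1}^2+2\|p_0\|^2$, and therefore
\[
 \|p\|^2\le\frac{3|\Omega|}{|K_1|}\big(\|p\|_{K_1}^2+\|p_0\|^2\big)\le\frac{3|\Omega|}{\beta^2\mu d_{11}}(Tp,p).
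\]

(ii) The edge values of $\V v$ are the edge means of $J\V v$, and $\diam K\ge ch|\V x|$ on $K$. The trace and Hardy inequalities give
\[
 \sum_e|\V v_e^\partial|^2\le C\big(h^{-2}\|\,|\V x|^{-1}J\V v\|^2+\|\nabla J\V v\|^2\big)\le Ch^{-2}\|\nabla_h\V v\|^2 .
\]
The interior values are then controlled by (\ref{CR}). The second claim follows from $\lambda_{\min}(A)|A^{-1}B^Tp|^2\le(S_hp,p)\le2p^TMp$ and $\lambda_{\max}(M)\le Ch^2$.

(iii) Put $G=\nabla\V u-pI$. For a CR function $\V v$, (\ref{IJ}) gives
\[
 (\nabla_hI_h\V u-\Pi p\,I,\nabla_h\V v)-(\V f,\V\Lambda_h\V v)=(\Pi G-G,\nabla J\V v)+(\V f,J\V v-\V\Lambda_h\V v).
\]
As $\V\Lambda_h\V v$ is the Raviart--Thomas interpolant of $J\V v$, the right-hand side is at most $C(\|G-\Pi G\|+h\|\V f\|)\|\nabla_h\V v\|$ in modulus. This proves the first limit. Taking the divergence gives the second.
\end{proof}

We now turn to the corner. For $0\le s<\pi/\omega$, define
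\begin{equation}
 \xi(\lambda)=\frac{\lambda|\sin\omega|}{\sin\lambda\omega},\qquad
 \Sigma_s=\Big\{\frac{1\pm\xi(\lambda)}2:\ 0\le\re\lambda\le s\Big\}\cup\Big\{\frac12\Big\}.
 \label{Sigma}
\end{equation}
Since $\xi(\lambda)\to0$ as $|\mathrm{Im}\,\lambda|\to\infty$, the set $\Sigma_s$ is compact and equals $\bigcap_{s'>s}\Sigma_{s'}$. On $(0,\pi/\omega)$ we have $\xi'>0$ and $\xi(\alpha)=1$. The identity $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$ gives $|\xi(\lambda)|\le\xi(\re\lambda)$ for $0\le\re\lambda<\pi/\omega$. Hence
\begin{equation}
 \Sigma_s\subset\{z:|2z-1|\le\xi(s)\},\qquad\text{and}\qquad 0\in\Sigma_s\iff s\ge\alpha .
 \label{disk}
\end{equation}

For $z\in\mathbb C$, a \emph{$z$-solution} in $\Omega_R$, $R\le1$, is a pair $(\V u,p)\in H^1(\Omega_R)^2\times L^2(\Omega_R)$ with
\[
 -\Delta\V u+\nabla p=\V 0,\qquad\nabla\cdot\V u=zp,\qquad\V u=\V 0\ \text{ for }\varphi=0,\ \omega .
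\]
For $z=\infty$ the second equation is replaced by $p=0$. For continuous or discrete pairs we write
\[
 \cN(\V u,p;R)=\big(\|\nabla_h\V u\|_{\Omega_R}^2+\|p\|_{\Omega_R}^2\big)^{1/2},
\]
or just $\cN(R)$ when the pair is clear.

\begin{lem}
\label{lem:corner}
Let $z\in\mathbb C\cup\{\infty\}$ with $z\ne1/2$ and $z\neq 1$.

(i) If $1-2z=\pm\xi(\lambda)$ with $0<\re\lambda<\pi/\omega$, there is a $z$-solution $(\V u^\lambda,p^\lambda)=(r^\lambda\V U(\varphi),r^{\lambda-1}P(\varphi))$ with smooth $\V U$ and $P\ne0$.

(ii) If $0<s<\pi/\omega$ and $z\notin\Sigma_s$, every $z$-solution in $\Omega_R$ satisfies $\cN(r)\le C(r/R)^s\cN(R)$ for $r\le R$.

(iii) Let $z=0$, and take $(\V u^\alpha,p^\alpha)$ real with $\cN(\V u^\alpha,p^\alpha;r)=r^\alpha$. There is an $\alpha'>\alpha$ such that every $0$-solution in $\Omega_R$ has a coefficient $a$ with
\[
 \cN(\V u-a\V u^\alpha,p-ap^\alpha;r)\le C(r/R)^{\alpha'}\cN(\V u,p;R),\qquad r\le R .
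\]
\end{lem}

\begin{proof}
These are results of Kondrat'ev's theory \cite[Chapter~6]{KMR1}, applied after multiplication by a cutoff function and scaled to radius $R$. For $z\ne0,\infty$ the equations reduce to the Lam\'e system $z\Delta\V u-\nabla\nabla\cdot\V u=\V 0$. Its Dirichlet problem is elliptic for $z\ne0,1/2,1$, and its exponents in $0\le\re\lambda<\pi/\omega$ are the roots of $1-2z=\pm\xi(\lambda)$ \cite[Sections~2 and~3]{CCDL}. For $z=0$ the same equation gives the Stokes exponents in this strip, and $\alpha$ is simple and the only exponent with $0\le\re\lambda\le\alpha$; see \cite{Dauge} and \cite[Section~5.1]{KMR2}. For $z=\infty$ the first exponent is $\pi/\omega$. This also shows that $P\ne0$ in (i), since otherwise $\V u^\lambda$ would be harmonic.
\end{proof}

We call a real force $\V f\in L^2(\Omega)^2$ \emph{singular} if it vanishes near the origin and the solution of (\ref{stokes}) with $\mu=1$ has coefficient $a\ne0$. Such forces exist. If $\Psi$ is the homogeneous stream function of $\V u^\alpha$ and $\chi$ is a radial cutoff function equal to one near the origin, then $\V f=-\Delta\,\mathrm{curl}(\chi\Psi)+\nabla(\chi p^\alpha)$ has $a=1$. Among the forces vanishing near the origin, only those in the hyperplane $a=0$ fail to be singular.

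\section{Weighted estimates for the Schur complement}
\label{SEC:weighted}

In this section we transfer Lemma~\ref{lem:corner} to the discrete problem. A CR function $\V u_h$ and a pressure $p_h\in W_h$ are said to be \emph{in equilibrium in $\Omega_R$} if
\[
 (\nabla_h\V u_h-p_hI,\nabla\V v)=0,\qquad\forall\,\V v\in H_0^1(\Omega_R)^2 .
\]
Testing with $I_h\V v$ shows that this holds for $\V u_h=A^{-1}(\V b_1+B^Tp_h)$ whenever $\V f$ vanishes on the elements meeting $\Omega_R$. We put $d_z=\nabla_h\cdot\V u_h-zp_h$ and $d_\infty=p_h$.

\begin{lem}
\label{lem:approx}
Let $z\in\mathbb C\cup\{\infty\}$, $\ell>0$, and $\varepsilon>0$. There is an $\eta>0$ with the following property. Suppose that $\dist(z,\sigma_h)\ge\ell$, that $R\le1$, and that the elements meeting $\Omega_R$ have diameter at most $\eta R$. If $(\V u_h,p_h)$ is in equilibrium in $\Omega_R$ and $\|d_z\|_{\Omega_R}\le\eta\,\cN(\V u_h,p_h;R)$, then there is a $z$-solution $(\V u,p)$ in $\Omega_{R/2}$ with
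\[
 \cN(\V u_h-\V u,p_h-p;R/2)\le\varepsilon\,\cN(\V u_h,p_h;R).
\]
\end{lem}

\begin{proof}
Suppose not, and take counterexamples $(\V u_n,p_n)$ with radii $R_n$ and $\eta_n\to0$. Dilate the whole domain by $1/R_n$, which does not change $\sigma_h$, and normalize so that $\cN(\V u_n,p_n;1)=1$. By (\ref{IJ}) and Friedrichs' inequality, $J\V u_n$ is bounded in $H^1(\Omega_{4/5})^2$. Along a subsequence, on $\Omega_{3/4}$ we have $J\V u_n\to\V u$ weakly in $H^1$ and strongly in $L^2$, and
\[
 E_n=\nabla_h\V u_n-\nabla\V u\rightharpoonup0,\qquad \pi_n=p_n-p\rightharpoonup0 .
\]
The limit is a $z$-solution, and $E_n-\pi_nI$ is divergence free in $\Omega_{3/4}$. It suffices to show that $E_n$ and $\pi_n$ tend to zero strongly on $\Omega_{1/2}$.

Let $\chi$ be a smooth cutoff function supported in $\{r<3/4\}$ and equal to one for $r\le1/2$. Define discrete functions on the whole dilated domain by
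\[
 \tilde{\V u}_n=I_h\big(\chi(J\V u_n-\V u)\big),\qquad\tilde p_n=\Pi(\chi\pi_n).
\]
The commutator of $\Pi$ and $\chi$ has norm $O(\eta_n)$. Hence (\ref{IJ}) gives $\nabla_h\tilde{\V u}_n=\chi E_n+o(1)$ and $\tilde p_n=\chi\pi_n+o(1)$ in $L^2$. Uniformly over CR functions with $\|\nabla_h\V v\|\le1$,
\begin{align*}
 (\nabla_h\tilde{\V u}_n-\tilde p_nI,\nabla_h\V v)&=(\chi(E_n-\pi_nI),\nabla J\V v)+o(1)\\
 &=-((E_n-\pi_nI)\nabla\chi,J\V v)+o(1)=o(1).
\end{align*}
The last step holds because the functions $J\V v$ are bounded in $H^1(\Omega_1)^2$, and so lie in a compact subset of $L^2(\Omega_1)^2$. Thus
\begin{equation}
 \|\nabla_h(\tilde{\V u}_n-A^{-1}B^T\tilde p_n)\|\to0 .
 \label{quasi}
\end{equation}
If $z=\infty$, then $\tilde p_n\to0$ by assumption. Otherwise $\mathrm{tr}\,E_n=z\pi_n+o(1)$, and (\ref{quasi}) gives $(S_h-z)\tilde p_n\to0$. Since $\int\tilde p_n\to0$ and the dilated domains have area at least $|\Omega|$, the constant component of $\tilde p_n$ tends to zero in $L^2$. The assumption $\dist(z,\sigma_h)\ge\ell$ now gives $\tilde p_n\to0$. In both cases (\ref{quasi}) yields $\nabla_h\tilde{\V u}_n\to0$. Hence $\chi E_n\to0$ and $\chi\pi_n\to0$, which is the required contradiction.
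\end{proof}

\begin{lem}
\label{lem:apriori}
Let $0<s<\pi/\omega$, $0<R_0\le1$, and $\ell>0$. Let $z\in\mathbb C\cup\{\infty\}$ with $z\notin\Sigma_s\cup\{1\}$. If $h\le h_0$ and $\dist(z,\sigma_h)\ge\ell$, every pair in equilibrium in $\Omega_{R_0}$ satisfies
\[
 \|\nabla_h\V u_h\|_s+\|p_h\|_s\le C\big(\|d_z\|_s+\|\nabla_h\V u_h\|+\|p_h\|\big).
\]
\end{lem}

\begin{proof}
Choose $s<s'<s''<\pi/\omega$ with $z\notin\Sigma_{s''}$. Whenever Lemma~\ref{lem:approx} applies with $\varepsilon\le1$, Lemma~\ref{lem:corner}(ii) gives $\cN(\delta R)\le(C\delta^{s''}+\varepsilon)\cN(R)$ for $\delta\le1/2$. Fix $\delta$ and then $\varepsilon$ so that this factor is at most $\delta^{s'}$. Take the corresponding $\eta$, and take $L$ from (\ref{resolve}). Distinguishing whether or not $\|d_z\|_{\Omega_R}\le\eta\cN(R)$, we obtain
\[
 \cN(\delta R)\le\delta^{s'}\cN(R)+\eta^{-1}\|d_z\|_{\Omega_R},\qquad L\rho\le R\le R_0 .
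\]
Let $R_j=\delta^jR_0$, where $j\geq 0$ runs over the indices with $R_j\ge L\rho$. The numbers $a_j=R_j^{-s}\cN(R_j)$ and $b_j=R_j^{-s}\|d_z\|_{\Omega_{R_j}}$ satisfy $a_{j+1}\le\delta^{s'-s}a_j+Cb_j$. Therefore $\sum a_j^2\le C(a_0^2+\sum b_j^2)$. The lemma follows from $1+\sum_jR_j^{-2s}\V 1_{\Omega_{R_j}}\asymp w^{-2s}$.
\end{proof}

From now on $T$ is regarded as an operator on $H$, where it is invertible. We set $\psi(z)=1$ in the singular case and $\psi(z)=(1-z/\lambda_1)(1-z/\lambda_N)$ in the pinned case. By Lemma~\ref{lem:basic}(i), $\psi(z)(T-z)^{-1}$ extends analytically to $\mathbb C\setminus[\beta^2,2]$.

\begin{lem}
\label{lem:resolvent}
Let $0<s<\pi/\omega$ and $h\le h_0$.

(i) There holds $\|Tv\|_{\pm s}\le C\|v\|_{\pm s}$ for $v\in H$. For a fixed $\V f\in L^2(\Omega)^2$ vanishing near the origin, $\|g_h\|_s\le C$.

(ii) Let $F\subset[\beta^2,2]$ be compact with $1\in F$, where $F=[\beta^2,2]$ in the pinned case. Let $\mathcal C\subset\mathbb C$ be compact and disjoint from $\Sigma_s\cup F$. If $\sigma_h$ lies within distance $\frac12\dist(\mathcal C,F)$ of $F$, then
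\[
 \|\psi(z)(T-z)^{-1}v\|_{\pm s}\le C\lambda_*^{-1}\|v\|_{\pm s},\qquad z\in\mathcal C,\quad v\in H .
\]
\end{lem}

\begin{proof}
The norms $\|\cdot\|_s$ and $\|\cdot\|_{-s}$ are dual on $W_h$, and the operators involved are symmetric. The $L^2$ projection onto $H$ is bounded in both norms, because $\|1\|_s\le C$ for $s<1$. It is therefore enough to treat $+s$.

For (i), apply Lemma~\ref{lem:apriori} with $z=\infty$ to the pairs $(A^{-1}B^Tv,v)$ and $(A^{-1}\V b_1,0)$.

For (ii), apply it with $z\in\mathcal C$ to $(A^{-1}B^Tp,p)$. Here $d_z=(T-z)p-\tau\V 1_{K_1}p$, and $w\ge c$ on $K_1$ if $\tau\ne0$. Hence
\[
 \|p\|_s\le C_z\big(\|(T-z)p\|_s+\|p\|\big).
\]
This estimate persists, with the constant $2C_z$, in the disk of radius $1/(2C_z)$ about $z$. Finitely many such disks cover $\mathcal C$, so the constant and $h_0$ can be chosen uniformly. Finally, the spectral theorem and Lemma~\ref{lem:basic}(i) give $\|\psi(z)(T-z)^{-1}v\|\le C\lambda_*^{-1}\|v\|\le C\lambda_*^{-1}\|v\|_s$.
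\end{proof}

The next lemma shows that $\Sigma_s$ cannot be left out of Lemma~\ref{lem:resolvent}(ii).

\begin{lem}
\label{lem:blowup}
Consider the singular case with $0<\gamma<\pi/\omega$. For every $z\in\Sigma_\gamma$, the operator norm of $(T-z)^{-1}$ on $H$ tends to infinity as $h\to0$, with respect to both $\|\cdot\|_\gamma$ and $\|\cdot\|_{-\gamma}$. The norm is understood to be infinite at an eigenvalue.
\end{lem}

\begin{proof}
By duality it suffices to treat $\|\cdot\|_\gamma$. The reciprocal of the resolvent norm is $1$-Lipschitz in $z$, so it suffices to treat a dense subset of $\Sigma_\gamma$. By the open mapping theorem, the nonreal points $z=(1\pm\xi(\lambda))/2$ with $0<\re\lambda<\gamma$ form such a subset.

For such a point, let $\V u=\chi\V u^\lambda$ with a radial cutoff function $\chi$, and let $p$ be $\chi p^\lambda$ minus its mean. Then $\V f=-\Delta\V u+\nabla p$ is bounded and vanishes near the origin, and $\nabla\cdot\V u-zp$ is bounded. By Lemma~\ref{lem:resolvent}(i), the function
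\[
 G_h=g_h+\Pi(\nabla\cdot\V u-zp)\in H
\]
satisfies $\|G_h\|_\gamma\le C$. Lemma~\ref{lem:basic}(iii) gives $\|(T-z)\Pi p-G_h\|\to0$. As $z$ is not real, $(T-z)^{-1}G_h\to p$ in $L^2(\Omega)$. But $\rho\to0$ and $r^{-\gamma}p\notin L^2(\Omega)$, so Fatou's lemma gives $\|(T-z)^{-1}G_h\|_\gamma\to\infty$.
\end{proof}

For stagnation we need a quantitative statement at $z=0$. It says that a pressure with a small residual carries the corner singularity all the way down to the scale $\rho$.

\begin{lem}
\label{lem:persist}
Let $\alpha<s<\pi/\omega$ and let $\V f$ be a singular force. There are $c_0,c_1,L,h_0>0$ such that, for $h\le h_0$, every real $p_h\in W_h$ with $\|S_hp_h-g_h\|_s\le c_0$ satisfies
\[
 \min_{t\in\mathbb R}\|p_h-t\|_{\Omega_{L\rho}}\ge c_1\rho^{s}.
\]
\end{lem}

\begin{proof}
Decreasing $s$ only strengthens the claim, so we assume $s<\alpha'$. We may also assume that $p_h$ has mean zero. Let $\V u_h=A^{-1}(\V b_1+B^Tp_h)$, so that $d_0=S_hp_h-g_h$. Write $\cN(R)=\cN(\V u_h,p_h;R)$ and $\osc(R)=\min_t\|p_h-t\|_{\Omega_R}\le\cN(R)$.

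We first find $\delta$ and $\eta$ such that, at every radius $R$ where the hypotheses of Lemma~\ref{lem:approx} hold for $z=0$,
\begin{equation}
 \cN(\delta R)\ge\delta^s\cN(R)\quad\Longrightarrow\quad\osc(\delta^2R)\ge\delta^s\cN(\delta R).
 \label{three}
\end{equation}
Use that lemma with $\ell=\beta^2$ and $\varepsilon=\delta^{2\alpha'}$. By Lemma~\ref{lem:corner}(iii) and the premise of (\ref{three}), there is a number $a$ with
\[
 \cN(\V u_h-a\V u^\alpha,p_h-ap^\alpha;\delta^jR)\le C\delta^{j\alpha'}\cN(R)\le C\delta^{j\alpha'-s}\cN(\delta R),\qquad j=1,2,
\]
where $C$ is independent of $\delta$. For small $\delta$, the case $j=1$ gives $|a|(\delta R)^\alpha\ge\cN(\delta R)/2$. The function $p^\alpha$ is homogeneous and not constant, so its distance from the constants in $L^2(\Omega_r)$ is $c_*r^\alpha$ with $c_*>0$. The case $j=2$ then gives
\[
 \osc(\delta^2R)\ge\big(\tfrac12c_*\delta^\alpha-C\delta^{2\alpha'-s}\big)\cN(\delta R).
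\]
Since $\alpha<s<2\alpha'-s$, (\ref{three}) holds for small $\delta$. We fix such a $\delta$, the corresponding $\eta$, and $L$ from (\ref{resolve}).

Let $(\V u,p)$ be the solution of (\ref{stokes}) with $\mu=1$ and mean-zero pressure. As $\V f$ is singular, $r^{-\alpha}\cN(\V u,p;r)$ has a positive limit as $r\to0$. We can therefore fix $R_0$ such that $\V f=\V 0$ in $\Omega_{2R_0}$ and $\cN(\V u,p;\delta R_0)>\delta^s\cN(\V u,p;R_0)$. By Lemma~\ref{lem:basic}(i) and (iii),
\[
 \|p_h-p\|+\|\nabla_h\V u_h-\nabla\V u\|\le Cc_0+o(1)\qquad\text{as }h\to0 .
\]
For small $c_0$ and $h$ we thus have $\cN(\delta R_0)\ge\delta^s\cN(R_0)$ and $\cN(R_0)\ge c_2$, with $c_2>0$ independent of $c_0$.

Let $R_j=\delta^jR_0$. Suppose that $R_j\ge L\rho$ and that $\cN(R_{i+1})\ge\delta^s\cN(R_i)$ for all $i\le j$. Then $\cN(R_j)\ge c_2(R_j/R_0)^s$, while $\|d_0\|_{\Omega_{R_j}}\le Cc_0R_j^s$. If $c_0$ is small, independently of $j$, then (\ref{three}) applies at $R_j$. It gives
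\[
 \cN(R_{j+2})\ge\osc(R_{j+2})\ge\delta^s\cN(R_{j+1})\ge c_2(R_{j+2}/R_0)^s .
\]
By induction this holds for the last $j$ with $R_j\ge L\rho$. For that $j$ we have $\delta^2L\rho\le R_{j+2}<L\rho$, and the claim follows because $\osc$ is nondecreasing.
\end{proof}

\section{Convergence factor of GMRES with block triangular Schur complement preconditioning}
\label{SEC:convergence}

Let $\mathbb P_k$ be the set of polynomials of degree at most $k$. The asymptotic convergence factor of a compact set $E\subset\mathbb C$ is (see \cite{DTT})
\begin{equation}
 \vartheta(E)=\inf_{k\ge1}\Big(\min_{\substack{q\in\mathbb P_k\\q(0)=1}}\max_{z\in E}|q(z)|\Big)^{1/k}.
 \label{factor}
\end{equation}
Our sets are symmetric about the real axis, so real polynomials suffice. The factor in (\ref{HW}) is $\vartheta([\beta^2,2])$.

\begin{pro}
\label{pro:upper}
Let $0<\gamma<\pi/\omega$, let $F$ be as in Lemma~\ref{lem:resolvent}(ii), and let $\vartheta>\vartheta(\Sigma_\gamma\cup F)$. There are $C,\ell,h_0>0$ such that
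\begin{equation}
 \cE_k\le C\lambda_*^{-1}\vartheta^k,\qquad k\ge0,
 \label{upper}
\end{equation}
provided that $h\le h_0$ and $\sigma_h$ lies within distance $\ell$ of $F$. For $F=[\beta^2,2]$ the last condition always holds, and if $\gamma<\alpha$, then
\begin{equation}
 \vartheta(\Sigma_\gamma\cup[\beta^2,2])\le\max\Big\{\frac{3+\xi(\gamma)}4,\ 1-\frac{\beta^2}2\Big\}<1 .
 \label{explicit}
\end{equation}
\end{pro}

\begin{proof}
We begin with the reduction to the Schur complement from \cite[Appendix~A]{HW1}; see also \cite{SSR}. For $\mathcal T=\mathcal P_t^{-1}\mathcal A$ and any polynomial $q$,
\begin{equation}
 (I-\mathcal T)q(\mathcal T)=\begin{bmatrix}0&A^{-1}B^Tq(T)\\0&(I-T)q(T)\end{bmatrix}.
 \label{reduction}
\end{equation}
For right preconditioning we take the transpose and note that the range of $B$ lies in $MH$. By (\ref{euclid}) and Lemmas~\ref{lem:basic}(ii) and~\ref{lem:resolvent}(i), $\cE_k$ is at most $C$ times the operator norm of $q(T)$ on $(H,\|\cdot\|_{\pm\gamma})$, for every $q\in\mathbb P_{k-1}$ with $q(0)=1$.

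Choose $m$ and $q_1\in\mathbb P_m$ with $q_1(0)=1$ and $|q_1|<\vartheta^m$ on $\Sigma_\gamma\cup F$. In the open set where $|q_1|<\vartheta^m$, choose a cycle $\mathcal C$ that avoids $\Sigma_\gamma\cup F$ and winds once around each of its points. Let $\ell=\frac12\dist(\mathcal C,F)$. Cauchy's formula gives
\[
 \psi(T)q_1(T)^n=\frac1{2\pi i}\int_{\mathcal C}q_1(z)^n\,\psi(z)(z-T)^{-1}\,dz .
\]
By Lemma~\ref{lem:resolvent}(ii), the weighted norms of this operator are at most $C\lambda_*^{-1}\vartheta^{mn}$. Taking $n=\lfloor(k-3)/m\rfloor$ proves (\ref{upper}) for $k\ge3$, and $\cE_k\le1$ covers smaller $k$. The bound (\ref{explicit}) follows from (\ref{disk}) with the polynomial $1-z/2$.
\end{proof}

As $\gamma\downarrow0$, the sets $\Sigma_\gamma$ decrease to the interval $\Sigma_0$, which lies in $[\beta^2,1]$ by \cite[Theorem~3.3]{CCDL}. The factor $\vartheta(\Sigma_\gamma\cup[\beta^2,2])$ therefore tends to the factor in (\ref{HW}).

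We next show that Proposition~\ref{pro:upper} gives the exact factor. Every mesh sequence has a subsequence along which $\sigma_h$ converges in the Hausdorff metric.

\begin{pro}
\label{pro:factor}
Consider the singular case with $0<\gamma<\pi/\omega$, and a mesh sequence with $h\to0$ and $\sigma_h\to\sigma_\infty$ in the Hausdorff metric. Let $\vartheta_\gamma=\vartheta(\Sigma_\gamma\cup\sigma_\infty)$. Then
\begin{equation}
 \liminf_{h\to0}\cE_k\ge\frac{\vartheta_\gamma^k}{\sqrt2\,(k+1)^2}\quad(k\geq 1),\qquad
 \lim_{k\to\infty}\Big(\limsup_{h\to0}\cE_k\Big)^{1/k}=\vartheta_\gamma .
 \label{exact}
\end{equation}
Moreover, $\vartheta_\gamma=1$ for $\gamma\ge\alpha$, and
\begin{equation}
 c(\alpha-\gamma)\le1-\vartheta_\gamma\le C(\alpha-\gamma),\qquad0<\gamma<\alpha,
 \label{gap}
\end{equation}
where $c$ and $C$ depend only on $\Omega$.
\end{pro}

\begin{proof}
Equip $H$ with the norm $|v|$ for left preconditioning and $|Mv|$ for right preconditioning. If $\V r_0=(\V 0,g)$ or $(\V 0,Mg)$, respectively, (\ref{precond}) shows that $|\V r_k|$ is at least the norm of $q(T)g$, where $q$ is the GMRES polynomial. The operators $T$ are uniformly bounded by Lemma~\ref{lem:resolvent}(i). Their resolvent norms tend to infinity on $\Sigma_\gamma$ by Lemma~\ref{lem:blowup}, and on $\sigma_\infty$ because its points are limits of eigenvalues. Lemma~\ref{lem:A1} gives the first claim in (\ref{exact}).

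Apply Lemma~\ref{lem:basic}(iii) to $\V u=\nabla\phi$ and $p=\Delta\phi$, with $0\ne\phi\in C_c^\infty(\Omega)$. It gives $(S_h-I)\Pi p\to0$, so $1\in\sigma_\infty$. Proposition~\ref{pro:upper} with $F=\sigma_\infty$ now gives the second claim.

If $\gamma\ge\alpha$, then $0\in\Sigma_\gamma$ and so $\vartheta_\gamma=1$. The first inequality in (\ref{gap}) follows from (\ref{explicit}), since $\xi$ is increasing and $\xi'(\alpha)>0$.

For the second inequality we may assume that $\gamma$ is close to $\alpha$. The map $\lambda\mapsto(1-\xi(\lambda))/2$ has an analytic inverse $\lambda(z)$ near $z=0$, with
\[
 0<\re\lambda(z)\le\alpha-c_3\re z+C_3|z|^2,\qquad c_3=2/\xi'(\alpha).
\]
Put $x_0=2(\alpha-\gamma)/c_3$ and fix a small $r_*\le c_3/(4C_3)$. Let $z=x_0+\zeta$ with $|\zeta-r_*|\le r_*$, so that $|\zeta|^2\le2r_*\re\zeta$. For small $x_0$,
\[
 \re\lambda(z)\le\alpha-c_3x_0+2C_3x_0^2-(c_3-4C_3r_*)\re\zeta\le\alpha-\tfrac12c_3x_0=\gamma .
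\]
Thus $\Sigma_\gamma$ contains the disk with center $x_0+r_*$ and radius $r_*$. The factor (\ref{factor}) of this disk is $r_*/(r_*+x_0)\ge1-C(\alpha-\gamma)$.
\end{proof}

In particular, the factor in (\ref{HW}) already fails for $\gamma$ slightly below $\alpha$, although convergence is still mesh independent there. The asymptotic number of steps per digit grows like $1/(\alpha-\gamma)$.

\section{Stagnation of GMRES beyond the grading threshold}
\label{SEC:stagnation}

We now consider $\gamma>\alpha$. Let $\V r^{(n)}$ be the residual after $n$ cycles of restarted GMRES with cycle length $k$. The case $n=1$ is step $k$ of GMRES without restarts.

\begin{pro}
\label{pro:stag}
Let $\alpha<\gamma\le1$ and $0<\nu<\min\{\gamma,\pi/\omega\}-\alpha$. There are $C,h_0>0$ with the following property, in both the singular and the pinned case. On every mesh with $h\le h_0$ there is an admissible $\V r_0\ne\V 0$ such that
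\begin{equation}
 \frac{|\V r^{(n)}|}{|\V r_0|}\ge1-\frac{n\,C^k\rho^\nu}{\lambda_*},\qquad n,k\ge1 .
 \label{stag}
\end{equation}
\end{pro}

\begin{proof}
Choose $0<s_0<\alpha<s_1<s_2<\min\{\gamma,\pi/\omega\}$ with $s_0+s_2-2s_1=\nu$. We apply Lemma~\ref{lem:A2} with the following norms on $H$:
\begin{align*}
 &\text{left preconditioning:}&&\|v\|_X=h|v|\asymp\|w^{-\gamma}v\|,&&\|v\|_Z=\|(\rho/w)^{s_2}v\|;\\
 &\text{right preconditioning:}&&\|v\|_X=\frac{|Mv|}{h\rho^\gamma}\asymp\|(w/\rho)^{\gamma}v\|,&&\|v\|_Z=\|w^{s_2}v\| .
\end{align*}
Let $0<s\le s_2$. Since $\rho\le w\le C$, in the left case we have $\|v\|_Z\le\rho^s\|v\|_s$ and $\|v\|_s\le C\|v\|_X$. In the right case we have $\|v\|_Z\le C\|v\|_{-s}$ and $\|v\|_{-s}\le C\rho^s\|v\|_X$. By (\ref{disk}), some disk $|z|\le\delta$ with $\delta\le1$ is disjoint from $\Sigma_{s_0}\cup[\beta^2,2]$. Lemma~\ref{lem:resolvent}, used with $s_2$ in part (i) and $s_0$ in part (ii), gives a constant $\Lambda\ge2$ such that
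\begin{equation}
 \|T^jv\|_Z\le C\rho^{s_2}\Lambda^j\|v\|_X,\qquad
 \|\psi(z)(T-z)^{-1}v\|_Z\le\frac{C\rho^{s_0}}{\lambda_*}\|v\|_X,\qquad|\psi(z)|\le\frac C{\lambda_*}
 \label{hyp}
\end{equation}
for $j\ge0$ and $|z|\le\delta$.

We next show that
\begin{equation}
 m_0=\max\{\|T^{-1}v\|_Z:\ v\in H\text{ real},\ \|v\|_X=1\}\ge c_4\rho^{s_1}.
 \label{m0}
\end{equation}
Fix a singular force. For a small $R>0$ let $U=\{w\le R\}$, and define
\[
 \tilde g=\Big(g_h+\frac1{|\Omega\setminus U|}\int_Ug_h\Big)\V 1_{\Omega\setminus U}.
\]
This function has mean zero. Since $\|g_h\|_{s_2}\le C$, we have $\|\tilde g-g_h\|_{s_1}\le CR^{s_2-s_1}$. We fix $R$ so that this is at most the constant $c_0$ of Lemma~\ref{lem:persist} for $s=s_1$. As $\tilde g$ vanishes on $U$, we also have $\|\tilde g\|_\gamma\le C$.

Let $p_h=T^{-1}\tilde g$. In the pinned case, integrating $Tp_h=\tilde g$ shows that $p_h=0$ on $K_1$. Thus $S_hp_h=\tilde g$ in both cases, and Lemma~\ref{lem:persist} gives
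\[
 \min_t\|p_h-t\|_{\Omega_{L\rho}}\ge c_1\rho^{s_1}.
\]
Since $w\asymp\rho$ on $\Omega_{L\rho}$, this proves (\ref{m0}) for left preconditioning. For right preconditioning, let $G$ be the union of the elements meeting $\Omega_{L\rho}$. Let $\phi$ be $(p_h-\bar p)\V 1_G$ normalized in $L^2$, where $\bar p$ is the mean of $p_h$ over $G$. Then $\phi\in H$, $\|\phi\|_X\le C$, and
\[
 c_1\rho^{s_1}\le(\phi,T^{-1}\tilde g)=(T^{-1}\phi,\tilde g)\le\|T^{-1}\phi\|_Z\,\|\tilde g\|_{s_2}\le C\|T^{-1}\phi\|_Z .
\]
This completes the proof of (\ref{m0}).

Let $g_0$ attain the maximum in (\ref{m0}). Take $\V r_0=(\V 0,g_0)$ in the left case and $\V r_0=(\V 0,Mg_0)$ in the right case. By (\ref{precond}), the pressure part of $\V r^{(i)}$ is $g_i$ or $Mg_i$, where $g_i=q_i(T)g_{i-1}$ with $q_i\in\mathbb P_k$ and $q_i(0)=1$. Moreover,
\[
 \|g_i\|_X\le|\V r^{(i)}|/|\V r_0|\le1 .
\]
We may assume that the right-hand side of (\ref{stag}) is positive, with $C$ large. Since $s_2-s_1>\nu$, the smallness condition of Lemma~\ref{lem:A2} then holds with the data (\ref{hyp}) and $m=c_4\rho^{s_1}/2$. As long as $\|T^{-1}g_{i-1}\|_Z\ge m$, that lemma gives
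\begin{equation}
 \|T^{-1}(g_{i-1}-g_i)\|_Z\le\frac{C_4^k\,\rho^{s_0+s_2-s_1}}{\lambda_*}\le\frac{C^k\rho^\nu}{2\lambda_*}\,c_4\rho^{s_1}.
 \label{step}
\end{equation}
The sum of $n$ such terms is less than $c_4\rho^{s_1}/2$, so by induction (\ref{step}) holds for all $i\le n$. Finally,
\[
 \|g_n\|_X\ge\frac{\|T^{-1}g_n\|_Z}{m_0}\ge1-\frac{nC^k\rho^\nu}{2\lambda_*},
\]
which proves (\ref{stag}).
\end{proof}

In the singular case, $\cE_k\ge1/2$ for $k\le c\log(1/\rho)$. This order cannot be improved. Indeed, take $q$ in (\ref{reduction}) to be $\psi$ times the Chebyshev residual polynomial of $[\beta^2,2]$, and convert $L^2$ norms into Euclidean norms at a cost of $C\rho^{-\gamma}$. This gives
\begin{equation}
 \cE_k\le\frac{C\rho^{-\gamma}}{\lambda_*}\left(\frac{\sqrt2-\beta}{\sqrt2+\beta}\right)^k .
 \label{crude}
\end{equation}

Propositions~\ref{pro:upper}, \ref{pro:factor}, and~\ref{pro:stag} together prove the threshold for the singular case. A bound $\cE_k\le C\vartheta^k$ with $\vartheta<1$ holds for all small $h$ if $\gamma<\alpha$. It fails along every mesh sequence with $h\to0$ if $\gamma\ge\alpha$. In the pinned case, (\ref{stag}) is informative only when $\rho^\nu\ll\mu d_{11}$, as on the geometric meshes of Section~\ref{SEC:geometric}.

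The residual in Proposition~\ref{pro:stag} depends on the mesh. The next result concerns fixed data.

\begin{pro}
\label{pro:force}
Consider the singular case with left preconditioning, $\alpha<\gamma<\pi/\omega$, and $0<\nu<\gamma-\alpha$. Let $\V f$ be a singular force, and apply GMRES to (\ref{system}) with zero initial guess. There are $c,C,h_0>0$, depending on $\V f$, such that for $h\le h_0$,
\[
 |\V r^{(n)}|\ge c\,|\V r_0|\qquad\text{whenever }\ nC^k\rho^\nu\le1 .
\]
\end{pro}

\begin{proof}
We keep the notation of the preceding proof. The initial residual is $\V r_0=(A^{-1}\V b_1,g_h)$. Lemmas~\ref{lem:basic}(ii) and~\ref{lem:resolvent}(i) give $h|\V r_0|\le C_5$; this is where $\gamma<\pi/\omega$ is used. Hence $g_0=g_h$ and $\|g_i\|_X\le C_5$ for all $i$. By Lemma~\ref{lem:persist}, there is a $c_5>0$ such that
\begin{equation}
 \|S_hp_h-g_h\|_{s_1}\le c_0\quad\Longrightarrow\quad\|p_h\|_Z\ge c_5\rho^{s_1}.
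 \label{imp}
\end{equation}
In particular, $\|T^{-1}g_0\|_Z\ge c_5\rho^{s_1}$. Apply the induction leading to (\ref{step}) to the vectors $g_i/C_5$, with $c_5/C_5$ in place of $c_4$. If $nC^k\rho^\nu\le1$ with $C$ large, it shows that $p_h=T^{-1}(g_0-g_n)$ satisfies $\|p_h\|_Z\le c_5\rho^{s_1}/2$. Since $S_hp_h-g_h=-g_n$, (\ref{imp}) forces $\|g_n\|_{s_1}>c_0$. Therefore $h|\V r^{(n)}|\ge\|g_n\|_X\ge c$, and the claim follows.
\end{proof}

\section{Examples}
\label{SEC:examples}

We apply the results to the L-shaped domain, for which $\omega=3\pi/2$, $\alpha\approx0.5445$, and $\pi/\omega=2/3$. The examples are analytical. The constants above come partly from compactness, so they do not tell at which mesh size the effects become visible.

\subsection{Algebraically graded meshes}

On an element at distance $r$ from the corner, the standard bound for the squared $H^1$ interpolation error of $\V u^\alpha$ is of order $(\diam K)^4r^{2\alpha-4}$. The sum of these bounds is $O(h^2)$ precisely when $\gamma>1-\alpha$. For the singular system, the exponents that meet this condition and also give mesh-independent convergence of GMRES are therefore exactly
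\[
 1-\alpha<\gamma<\alpha,\qquad\text{that is, approximately }\ 0.4555<\gamma<0.5445 .
\]
Equidistributing the elementwise bounds gives $\gamma=1-\alpha/2\approx0.728$, which is outside this window. On such meshes $\rho=h^{2/\alpha}$. By Proposition~\ref{pro:stag} and (\ref{crude}), GMRES needs a number of steps of order $\log(1/h)$ to halve the worst-case residual. With any fixed restart length, such as the value $30$ used in \cite{HW1}, it needs at least $ch^{-0.44}$ cycles.

\subsection{Geometric meshes}
\label{SEC:geometric}

Let $\gamma=1$, fix a small $h$, and let $\rho\to0$, so that $N\asymp h^{-2}\log(1/\rho)$. Pin the pressure away from the corner with a fixed $\tau\in(0,1]$, which may be as small as desired. The quantities entering \cite[Proposition~4.1]{HW1} are $1/(\mu d_{11})$, $\beta$, and $\lambda_{\max}(M)/\lambda_{\min}(A)$. By Lemma~\ref{lem:basic}, all of them are controlled independently of $N$. Nevertheless, (\ref{stag}) gives
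\[
 \cE_k\ge1-e^{-c'N}\qquad\text{for }k\le c'N\text{ and large }N,
\]
with $c'>0$ independent of $N$. Thus GMRES stagnates for a fixed fraction of the dimension of the system. With a fixed restart length it needs exponentially many cycles.

For comparison, let $\mathcal P_d=\mathrm{diag}(A,M)$. The symmetric matrix $\mathcal P_d^{-1/2}\mathcal A\mathcal P_d^{-1/2}$ has leading block $I$, bounded remaining blocks, and a Schur complement similar to $-T$. By Lemma~\ref{lem:basic}(i), its condition number is bounded independently of $N$. MINRES applied to it therefore reaches any fixed relative tolerance in a bounded number of steps.

\section{Conclusions}
\label{SEC:conclusions}

We have studied Euclidean GMRES with the mass matrix block triangular preconditioner for the lowest-order WG approximation of Stokes flow, on planar meshes graded toward a reentrant corner. For the consistent singular system, mesh-independent convergence extends from quasi-uniform meshes to all grading exponents $\gamma<\alpha$ and to no others. The convergence factor is governed by the region $\Sigma_\gamma$ together with the eigenvalues. For $\gamma>\alpha$, the logarithmic delay allowed by norm equivalence is attained in order.

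The obstruction lies in the inner product. If left preconditioned GMRES uses the inner product of $\mathcal P_d$, in the spirit of \cite{KS,LW}, then $T$ is self-adjoint and $A^{-1}B^T$ has norm at most $\sqrt2$. The identity (\ref{reduction}) then gives (\ref{crude}) in that norm without the factor $\rho^{-\gamma}$, for every $\gamma$.

We have not determined the order of the iteration count at $\gamma=\alpha$ or the best exponent for restarted GMRES. Meshes graded toward edges and vertices in three dimensions are not covered.

\appendix

\section{Lower bounds for polynomial iterations with large resolvents}
\label{appendix}

The two lemmas below concern general operators on finite-dimensional real inner product spaces. The operators and norms are extended to the complexification. For a polynomial $q$ we write $\tilde q_z(x)=(q(x)-q(z))/(x-z)$, so that
\begin{equation}
 q(T)=q(z)I+(T-z)\tilde q_z(T).
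 \label{divided}
\end{equation}

\begin{lem}
\label{lem:A1}
Let $T_n$ be uniformly bounded operators on such spaces, and let $E\subset\mathbb C$ be an infinite compact set. Suppose that $\|(T_n-z)^{-1}\|\to\infty$ for every $z\in E$. Then, for every $k\ge1$,
\[
 \liminf_{n\to\infty}\ \sup_{\substack{g\ \mathrm{real}\\ \|g\|=1}}\ \min_{\substack{q\in\mathbb P_k\\q(0)=1}}\|q(T_n)g\|\ge\frac{\vartheta(E)^k}{\sqrt2\,(k+1)^2}.
\]
\end{lem}

\begin{proof}
Let $z_0,\dots,z_k\in E$ maximize the modulus of the Vandermonde determinant. The Lagrange basis polynomials are then bounded by one on $E$. For $q\in\mathbb P_k$ with $q(0)=1$, this gives
\[
 Q:=\max_j|q(z_j)|\ge\frac{\vartheta(E)^k}{k+1}.
\]
Choose complex unit vectors $y_j$, depending on $n$, with $\|(T_n-z_j)^*y_j\|\to0$. The real or the imaginary part of $y_j$ has norm at least $1/\sqrt2$. Let $u_j$ be that part, normalized.

Following Bang \cite{Bang}, choose signs $\epsilon_j$ that maximize the norm of $x=\sum_j\epsilon_ju_j$. Changing one sign does not increase this norm, so $\epsilon_j\langle x,u_j\rangle\ge1$. Hence $g=x/\|x\|$ satisfies $|\langle g,y_j\rangle|\ge1/(\sqrt2(k+1))$ for every $j$.

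Now take $j$ with $|q(z_j)|=Q$. Since $\|\tilde q_{z_j}(T_n)\|\le C_kQ$, (\ref{divided}) gives
\[
 \|q(T_n)g\|\ge|\langle q(T_n)g,y_j\rangle|\ge\Big(\frac1{\sqrt2(k+1)}-o(1)\Big)Q,
\]
uniformly in $q$.
\end{proof}

\begin{lem}
\label{lem:A2}
Let $T$ be invertible on a space with two inner product norms $\|\cdot\|_X$ and $\|\cdot\|_Z$. Let $\psi$ be a polynomial with $\psi(0)=1$ such that $\Phi(z)=\psi(z)(T-z)^{-1}$ is analytic for $|z|\le\delta$, where $0<\delta\le1$. Suppose that, for some $\Lambda\ge2$ and $a,b,\Gamma>0$,
\[
 |\psi(z)|\le\Gamma,\qquad\|\Phi(z)v\|_Z\le\Gamma a\|v\|_X,\qquad\|T^jv\|_Z\le b\Lambda^j\|v\|_X
\]
for all $v$, $|z|\le\delta$, and $j\ge0$. Put $C_1=2e(\Lambda+\delta)/\delta$. Let $k\ge1$, let $q\in\mathbb P_k$ with $q(0)=1$, and let $g$ satisfy
\[
 \|g\|_X\le1,\qquad\|q(T)g\|_X\le1,\qquad\|T^{-1}g\|_Z\ge m>0 .
\]
If $C_1^k\Gamma b\le m/2$, then
\[
 \|T^{-1}(g-q(T)g)\|_Z\le\frac{2C_1^k\,\Gamma ab}{m}.
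\]
\end{lem}

\begin{proof}
For $q(x)=\sum_j\theta_jx^j$ put $[q]=\sum_j|\theta_j|\Lambda^j$. This norm is submultiplicative. For $|z|\le\delta$,
\begin{equation}
 \|\tilde q_z(T)g\|_Z\le b\sum_j|\theta_j|\sum_{i<j}\Lambda^i\le b[q].
 \label{qz}
\end{equation}
The function $\|\Phi(z)g\|_Z$ is subharmonic and is at least $m$ at the origin. For each $j=0,\dots,k$ there is therefore a point $z_j$ with $|z_j|=j\delta/k$ and $\|\Phi(z_j)g\|_Z\ge m$. By (\ref{divided}),
\[
 q(z)\Phi(z)g=\Phi(z)q(T)g-\psi(z)\tilde q_z(T)g ,
\]
and so $m|q(z_j)|\le\Gamma(a+b[q])$. Since $|z_i-z_j|\ge|i-j|\delta/k$, Lagrange interpolation gives
\[
 [q]\le\max_j|q(z_j)|\sum_{i=0}^k\frac{((\Lambda+\delta)k/\delta)^k}{i!\,(k-i)!}\le C_1^k\max_j|q(z_j)|\le\frac{C_1^k\Gamma}{m}\big(a+b[q]\big).
\]
The smallness condition yields $[q]\le2C_1^k\Gamma a/m$. Finally, $T^{-1}(g-q(T)g)=-\tilde q_0(T)g$, and (\ref{qz}) completes the proof.
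\end{proof}

\end{document}
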